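# A SHARP THRESHOLD FOR EFFICIENT IMPORTANCE SAMPLING IN LATENT DIRICHLET ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Topic models fitted by Latent Dirichlet Allocation (LDA) are evaluated through the likelihood of held-out documents, which is estimated by simulation. For the sparse priors used in practice, existing efficiency guarantees hold the number of topics fixed. We determine when long documents can be evaluated in time polynomial in the number of topics. The answer depends on the smallest eigenvalue of a normalized Hessian of the log-likelihood. For each Dirichlet parameter $\alpha<1$ there is a critical value $\lambda_c(\alpha)\in(0,1-\alpha]$. Above it, an importance sampling estimator attains any relative accuracy in polynomial time. Below it, approximating the likelihood even within an exponential factor is NP-hard.

## 1 INTRODUCTION

Latent Dirichlet Allocation (Blei et al. 2003) represents each document as a mixture of $K$ topics, with mixture weights drawn from a Dirichlet prior. Fitted models are compared through the likelihood of held-out documents, an integral over these weights. Applications often use hundreds of topics and a Dirichlet parameter $\alpha<1$, so the integrand is high dimensional, unbounded, and not log-concave. We ask when any estimator can evaluate this integral with a budget polynomial in $K$.

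Wallach et al. (2009) compared several estimators empirically. Glasserman and Lee (2025) analyzed an importance sampling estimator as the document length $n$ grows. When the best-fitting weights lie in the interior of the simplex, it reduces mean squared error by a factor of order $n^{(K-1)/4}$. They left boundary maximizers and larger models for future work. Lee (2026) treated boundary maximizers under strict complementarity and obtained relative error growing as an arbitrarily small power of $n$. Both papers fix $K$. For growing $K$, Sontag and Roy (2011) observed that log-concavity makes posterior sampling tractable when $\alpha\ge1$. They proved hardness for extremely small $\alpha$ and left the general case open. Maennel (2020) showed that exact evaluation is as hard as computing a permanent.

In this paper, we locate the boundary between easy and hard long documents for every $\alpha<1$. The difficulty comes from topics that the document shows to be neither clearly present nor clearly absent. We measure how far these topics are from linear dependence by a number $\lambda(w)\in(0,1]$, a quantitative form of the rank condition in Glasserman and Lee (2025). We prove that the problem has a sharp computational threshold in $\lambda(w)$, equal to the best constant in a covariance inequality of Brascamp–Lieb type. If the inequality holds, it yields an efficient estimator. A single counterexample to it, in any dimension, yields NP-hardness. We then prove the inequality with constant $1-\alpha$, which gives an explicit condition for efficient evaluation.

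The closest results concern Ising models. There, a bound on the width of the spectrum of the interaction matrix gives rapid mixing (Bauerschmidt and Bodineau 2019; Eldan et al. 2022), and Galanis et al. (2024) proved matching hardness. Our Corollary 1 is the analogue for LDA. Our main theorem constrains only the smallest eigenvalue. This matters because the largest eigenvalue grows linearly in $K$ even for randomly drawn topics; see Section 6.

## 2 EVALUATION METRIC

### 2.1 Held-Out Likelihood

Fix a rational $\alpha\in(0,1)$ and write $\bar\alpha=1-\alpha$. The topics $\phi_1,\ldots,\phi_K$ are probability vectors on $V$ words, with strictly positive rational entries. Set $\phi(v)=(\phi_1(v),\ldots,\phi_K(v))^\top$. A document $w$ is a list of $n$ words with frequencies $p_v$. Under the symmetric Dirichlet prior, its likelihood is

$$p(w|\phi)=\mathbb E_{\theta\sim\mathrm{Dir}_\alpha}\big[e^{nH(\theta)}\big],\qquad H(x)=\sum_{v=1}^Vp_v\log\big(x^\top\phi(v)\big).\tag{1}$$

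Let $\theta^*$ maximize $H$ on the simplex, and define

$$J=-\nabla^2H(\theta^*)=\sum_vp_v\frac{\phi(v)\phi(v)^\top}{(\theta^{*\top}\phi(v))^2},\qquad \mu=\mathbf 1-\nabla H(\theta^*).$$

Since $x^\top\nabla H(x)=1$, the KKT conditions give $0\le\mu_k\le1$ and $\mu_k\theta_k^*=0$. We assume that $J$ is positive definite, and we measure the size of the model by

$$\Xi=\max\Big\{2,\ K,\ 1/\min_{k,v}\phi_k(v),\ 1/\lambda_{\min}(J)\Big\}.$$

### 2.2 Undecided Topics

Call topic $k$ *present* if $\theta_k^*\ge n^{-1/4}$, *absent* if $\mu_k\ge n^{-1/4}$, and *undecided* otherwise. Denote the three sets by $P$, $A$, and $U$.

In the settings of Glasserman and Lee (2025) and Lee (2026), $U$ is empty for large $n$. But suppose the words are sampled from a mixture of a few of the fitted topics. Then $\theta^*_k$ and $\mu_k$ are both $O_P(n^{-1/2})$ for every unused topic, so all unused topics are undecided.

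The curvature in the undecided directions, after the present topics are integrated out, is

$$\Sigma=J_{UU}-J_{UP}J_{PP}^{-1}J_{PU}.$$

Our parameter is the smallest eigenvalue of the associated correlation matrix,

$$\lambda(w)=\max\{\lambda:\ \Sigma\succeq\lambda\,\mathrm{diag}(\Sigma)\},\tag{2}$$

with $\lambda(w)=1$ if $U$ is empty. The inequality in (2) is preserved by taking principal submatrices and Schur complements. Thus moving a topic from $U$ to $P$ or $A$ cannot decrease $\lambda(w)$.

## 3 THE BOUNDARY INTEGRAL

The undecided topics contribute an integral that the Laplace method does not evaluate. For a positive definite $m\times m$ matrix $Q$ and $h\in\mathbb R^m$, define

$$Z(Q,h)=\int_{\mathbb R_+^m}\prod_{k=1}^mx_k^{\alpha-1}\exp\Big(-\tfrac12x^\top Qx+h^\top x\Big)dx,$$

with $Z=1$ if $m=0$. Let $\nu_{Q,h}$ be the distribution with density proportional to the integrand. For a positive diagonal matrix $D$,

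$$Z(DQD,Dh)=\det(D)^{-\alpha}Z(Q,h),\tag{3}$$

so we may rescale $Q$ to have unit diagonal.

If $\alpha$ were at least one, the inequality of Brascamp and Lieb (1976) would give $\mathrm{Cov}(\nu_{Q,h})\preceq Q^{-1}$. A sparse prior cancels some of the curvature. Call $c\in(0,1)$ *admissible* if

$$\mathrm{Cov}(\nu_{Q,h})\preceq(Q-cI)^{-1}\tag{4}$$

for every dimension $m$, every $Q\succ cI$ with unit diagonal, and every $h$. Define

$$\lambda_c(\alpha)=\sup\{c\in(0,1):c\text{ is not admissible}\},\qquad\chi(\alpha)=\sup_{h\in\mathbb R}\mathrm{Var}(\nu_{1,h}).$$

The second quantity involves only the one-dimensional densities proportional to $x^{\alpha-1}e^{-x^2/2+hx}$.

## 4 IMPORTANCE SAMPLING ESTIMATOR

Let $F(x)=H(x)-\mathbf 1^\top x$. This function is concave on $\mathbb R_+^K$ and is maximized at $\theta^*$. Integrating over the radial variable $\mathbf 1^\top x$ shows that

$$p(w|\phi)=C_1\int_{\mathbb R_+^K}f(x)\,dx,\qquad f(x)=e^{n(F(x)-F(\theta^*))}\prod_kx_k^{\alpha-1},\tag{5}$$

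where

$$C_1=\frac{\Gamma(K\alpha)\,n^{K\alpha+n}\,e^{nF(\theta^*)}}{\Gamma(\alpha)^K\,\Gamma(K\alpha+n)}.$$

Write $u=x-\theta^*$, and let $\tilde u$ be $u$ with the coordinates in $A$ set to zero. We sample from the density on $\mathbb R^P\times\mathbb R_+^{A\cup U}$ proportional to

$$g(x)=\exp\Big(-n\mu^\top x-\frac n2\tilde u^\top J\tilde u\Big)\prod_{k\in P}(\theta_k^*)^{\alpha-1}\prod_{k\notin P}x_k^{\alpha-1}.$$

Under this density, the absent coordinates are independent gamma variables, and $x_P$ is Gaussian given $x_U$. The vector $x_U$ has distribution $\nu_{n\Sigma,h_w}$, where $h_w=n(\Sigma\theta_U^*-\mu_U)$. The total mass is $\int g=C_2Z(n\Sigma,h_w)$, with

$$C_2=\frac{(2\pi/n)^{|P|/2}}{\sqrt{\det J_{PP}}}\,e^{-\frac n2\theta_U^{*\top}\Sigma\theta_U^*}\prod_{k\in P}(\theta_k^*)^{\alpha-1}\prod_{k\in A}\frac{\Gamma(\alpha)}{(n\mu_k)^\alpha}.$$

As in Glasserman and Lee (2025), we keep the likelihood ratio bounded by truncation. With $|\cdot|$ the Euclidean norm, set

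$$\|u\|_*=\max\{n^{2/5}|u|,\ n^{13/20}\|u_A\|_\infty\},\qquad\mathcal R=\{x\in\mathbb R_+^K:\|x-\theta^*\|_*\le1\}.$$

Given draws $x^{(1)},\ldots,x^{(N)}$ from $g/\int g$ and an estimate $\hat Z$ of $Z(n\Sigma,h_w)$, the estimator is

$$\hat p_{\mathrm{IS}}=C_1C_2\,\hat Z\cdot\frac1N\sum_{i=1}^N\frac{f(x^{(i)})}{g(x^{(i)})}\mathbf 1_{\mathcal R}(x^{(i)}).\tag{6}$$

Appendix A.4 gives the procedures for drawing $x_U$ and computing $\hat Z$.

## 5 THE EFFICIENCY THRESHOLD

A *fully polynomial randomized approximation scheme* (FPRAS) returns, with probability at least $3/4$, an estimate with relative error at most $\varepsilon$, in time polynomial in the input size and $1/\varepsilon$. We consider inputs $(\phi,w)$ satisfying the following conditions, for fixed constants $b$ and $\lambda\in(0,1]$:

(C1) The document is long: $n\ge\Xi^b$.

(C2) The undecided topics satisfy $\lambda(w)\ge\lambda$.

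Throughout, $b$ is any constant exceeding a sufficiently large $b_0(\alpha)$. We do not assume that the document was generated by the model. Proofs are deferred to the appendix.

We first show that the truncated likelihood ratio is bounded and that the bias is negligible.

**Lemma 1** Under (C1), $1/2\le f/g\le2$ on $\mathcal R$, and

$$\int_{\mathcal R^c}f+\int_{\mathcal R^c}g\le e^{-n^{1/10}/8}\int g,$$

where each function is integrated over its own domain.

Next, a uniform covariance bound makes the boundary integral tractable.

**Lemma 2** Fix $\lambda\in(0,1]$ and $M<\infty$. Suppose $\lambda I\preceq Q\preceq mI$, and put $Q_s=(1-s)I+sQ$. Suppose $\mathrm{Cov}(\nu_{Q_s,h'})\preceq MI$ for all $s\in[0,1]$ and all $h'$. Then, in time polynomial in $m$, $|h|$, and $1/\varepsilon$, one can sample $\nu_{Q,h}$ within total variation distance $\varepsilon$, and estimate $Z(Q,h)$ within relative error $\varepsilon$ with probability at least $9/10$.

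Our main result states that $\lambda_c(\alpha)$ is the computational threshold.

**Theorem 1** Consider the inputs satisfying (C1) and (C2).

(i) If $\lambda>\lambda_c(\alpha)$, then the estimator (6) yields an FPRAS for $p(w|\phi)$.

(ii) If $\lambda<\lambda_c(\alpha)$, then for some $\gamma>0$ it is NP-hard to approximate $p(w|\phi)$ within a factor $e^{\gamma K}$. In particular, there is no FPRAS unless NP = RP.

The next result shows that both regimes occur for every $\alpha<1$.

**Theorem 2** Every $c\in[1-\alpha,1)$ is admissible, and

$$0<1-\frac1{\chi(\alpha)}\le\lambda_c(\alpha)\le1-\alpha.$$

Moreover, $\lambda_c(\alpha)\to1$ as $\alpha\to0$.

If we constrain both ends of the spectrum, the threshold has an explicit formula. Let $\kappa(w)$ be the smallest $\kappa$ such that $D\preceq\Sigma\preceq\kappa D$ for some positive diagonal $D$, with $\kappa(w)=1$ if $U$ is empty.

**Corollary 1** Replace (C2) by $\kappa(w)\le\kappa$, and let $\kappa_c=\chi(\alpha)/(\chi(\alpha)-1)$. Then the conclusion of Theorem 1(i) holds if $\kappa<\kappa_c$, and the conclusion of Theorem 1(ii) holds if $\kappa>\kappa_c$.

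**Remark.** If there are no undecided topics, then $\lambda(w)=1$. Theorem 1(i) therefore covers interior maximizers and strictly complementary boundary maximizers, for large $n$, at a cost polynomial in $K$. Theorem 1(ii) holds for every $b$, so no polynomial increase in document length removes the obstruction.

## 6 TOPICS DRAWN FROM A DIRICHLET PRIOR

We illustrate condition (C2) for the generative model of LDA. Draw the topics independently from $\mathrm{Dir}_\beta$. Take $p_v=\theta^\top\phi(v)$, where $\theta$ is fixed and its support $P$ satisfies $|P|\beta>1$. Then $\theta^*=\theta$ and $\mu=0$, so for large $n$ all topics outside $P$ are undecided.

Represent the topics through independent Gamma$(\beta)$ variables $G_k$, and put $\bar G=\sum_{k\in P}\theta_kG_k$. The condition $|P|\beta>1$ makes $\omega=\mathbb E[1/\bar G]$ finite. By the law of large numbers, as $V\to\infty$,

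$$J_{kl}\to\beta^{-1}\mathbb E[G_kG_l/\bar G].$$

The limit is a Gram matrix. In its inner product, the variables $G_k-\beta$, $k\in U$, have squared norm $\omega$. They are orthogonal to each other, to constants, and to $G_l$ for $l\in P$. Hence $\Sigma\to\omega I+a\mathbf 1\mathbf 1^\top$, where $a\in(0,\omega\beta]$ is the squared distance from the constant $\beta$ to the span of $\{G_l:l\in P\}$. Therefore

$$\liminf_{V\to\infty}\lambda(w)\ge\frac1{1+\beta},$$

whatever the value of $K$. This bound exceeds $1-\alpha$ whenever $\beta\le\alpha$, which includes the values $\alpha=\beta=0.1$ used by Glasserman and Lee (2025). The largest eigenvalue of the limit is $\omega+a|U|$, so this example requires Theorem 1 rather than Corollary 1.

## 7 CONCLUSION

For long documents and any sparse symmetric Dirichlet prior, evaluation of the LDA likelihood passes from polynomial time to NP-hard at a single value of $\lambda(w)$. Importance sampling is efficient throughout the region above that value. We have characterized $\lambda_c(\alpha)$ and bounded it explicitly, but we do not have a closed form for it, and we have not treated $\lambda=\lambda_c(\alpha)$. The polynomials in our bounds have large degree, and we have not tested the estimator numerically.

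## A APPENDIX

We write $\mathrm{poly}(\Xi)$ for a quantity bounded by a power of $\Xi$ that depends only on $\alpha$. Under (C1), each term $\mathrm{poly}(\Xi)n^{-a}$ below, with $a>0$ fixed, is as small as we wish once $b_0$ is large.

We describe convex optimization, and one-dimensional integration and sampling, as exact operations. Each can be performed with exponentially small error in polynomial time. A topic within rounding error of a cutoff in Section 2.2 is assigned to $P$ or $A$. This cannot decrease $\lambda(w)$ or increase $\kappa(w)$, and it affects only the constants in Lemma 1.

### A.1 Laplace Approximation

*Proof of Lemma 1.* Define

$$\Psi_f=n\big(F(\theta^*)-F(x)\big),\qquad\Psi_g=n\mu^\top x+\frac n2\tilde u^\top J\tilde u.$$

Both functions are convex, nonnegative, and zero at $\theta^*$.

On $\mathcal R$ we have $x^\top\phi(v)\ge1/(2\Xi)$, so the second and third derivatives of $H$ are at most $\mathrm{poly}(\Xi)$. Since $\nabla F(\theta^*)=-\mu$ and $\mu^\top\theta^*=0$, Taylor's theorem gives

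$$|\Psi_f-\Psi_g|\le\mathrm{poly}(\Xi)\,n\big(|u|^3+|u||u_A|\big)\le\mathrm{poly}(\Xi)\,n^{-1/20}\le\tfrac14.$$

Also $\sum_{k\in P}|\log(x_k/\theta_k^*)|\le2Kn^{-3/20}\le1/4$. These bounds prove the first claim.

Now let $x\in\mathcal R$ have $\|u\|_*=1$. If $x_k=n^{-13/20}$ for some $k\in A$, then $\Psi_g\ge n\mu_kx_k\ge n^{1/10}$. Otherwise $|u|=n^{-2/5}$, so $|\tilde u|^2\ge n^{-4/5}/2$ and $\Psi_g\ge n^{1/5}/(4\Xi)\ge n^{1/10}$. In either case both exponents are at least $n^{1/10}/2$. By convexity along rays from $\theta^*$, outside $\mathcal R$ both exponents are at least

$$\tfrac12n^{1/10}\|u\|_*\ge\tfrac14n^{1/10}+\|u\|_1.$$

Integrating one coordinate at a time, and using $(\theta_k^*)^{\alpha-1}\le n$ for $k\in P$, gives

$$\int_{\mathcal R^c}f+\int_{\mathcal R^c}g\le(Cn)^Ke^{-n^{1/10}/4},$$

with $C$ depending only on $\alpha$. On the box $u\in[0,1/n]^K$ we have $g\ge(2e^2)^{-K}$, so $\int g\ge(2e^2n)^{-K}$. The second claim follows because $K\log(2Ce^2n^2)\le n^{1/10}/8$. ∎

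### A.2 Moment Bounds

Integrate the divergence of $|x|^jx$ times the density of $\nu_{Q,h}$. The boundary terms vanish because $x_k^\alpha\to0$ as $x_k\to0$. For $j=0,2$ this gives

$$\mathbb E\big[|x|^j(x^\top Qx-h^\top x)\big]=(m\alpha+j)\,\mathbb E|x|^j.\tag{7}$$

Suppose $Q\succeq aI$, and let $\varrho=(\mathbb E|x|^4)^{1/4}$. The case $j=2$ and Hölder's inequality give $a\varrho^2\le|h|\varrho+m+2$, so

$$(\mathbb E|x|^4)^{1/4}\le|h|/a+\sqrt{(m+2)/a}.\tag{8}$$

The derivatives of $\log Z$ in $h$ and $Q$ are $\mathbb Ex$ and $-\frac12\mathbb Exx^\top$. Hence $\log Z$ is Lipschitz on $\{Q\succeq aI,\ |h|\le h_0\}$, with a constant polynomial in $m$, $h_0$, and $1/a$.

In one dimension, let $\bar x(h)$ be the mean of $\nu_{1,h}$, which increases with $h$. The case $j=0$ of (7) gives

$$\mathbb Ex^2=\alpha+h\bar x(h),\qquad\mathrm{Var}(\nu_{1,h})=\alpha+\bar x(h)\big(h-\bar x(h)\big).\tag{9}$$

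### A.3 A Covariance Inequality for Sparse Priors

In one dimension, the singular factor $x^{\alpha-1}$ costs at most a factor $1/\alpha$ in the Brascamp–Lieb inequality. The proof uses the test function method of Chen and Wang (1997).

**Lemma 3** Let $W\in C^2[0,\infty)$ satisfy $\inf W''>0$, and let $\rho$ be the probability density proportional to $x^{\alpha-1}e^{-W(x)}$. Then every $q\in C^1(0,\infty)$ satisfies

$$\mathrm{Var}_\rho(q)\le\frac1\alpha\,\mathbb E_\rho\Big[\frac{q'^2}{W''}\Big].$$

*Proof.* Put $a(x)=x^{1-\alpha^2}e^{\bar\alpha W(x)}$. Then $a\rho$ is proportional to $(x^{\bar\alpha}e^{-W})^\alpha$, which is log-concave and vanishes at $0$ and $\infty$. Thus

$$\varphi=-\frac{(a\rho)'}{\rho}=\alpha a\Big(W'-\frac{\bar\alpha}x\Big)$$

is integrable under $\rho$, has mean zero, and satisfies $\int_x^\infty\varphi\rho=a(x)\rho(x)$. Using $a'/a=\bar\alpha\big(W'+(1+\alpha)/x\big)$, we find

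$$\frac{\varphi'}a=\alpha W''+\alpha\bar\alpha\Big(W'+\frac\alpha x\Big)^2\ge\alpha W''.\tag{10}$$

Let $k(x,y)=\mathbb P(X<\min(x,y))\,\mathbb P(X>\max(x,y))$ for $X\sim\rho$. By Tonelli's theorem,

$$\mathrm{Var}_\rho(q)=\iint_{s<t}\big(q(t)-q(s)\big)^2\rho(s)\rho(t)\,ds\,dt\le\iint k(x,y)|q'(x)q'(y)|\,dx\,dy,$$

and

$$\int k(x,y)\varphi'(y)\,dy=\iint_{s<x<t}\big(\varphi(t)-\varphi(s)\big)\rho(s)\rho(t)\,ds\,dt=a(x)\rho(x).$$

Now use

$$2|q'(x)q'(y)|\le q'(x)^2\frac{\varphi'(y)}{\varphi'(x)}+q'(y)^2\frac{\varphi'(x)}{\varphi'(y)}$$

and the symmetry of $k$. This gives $\mathrm{Var}_\rho(q)\le\mathbb E_\rho[q'^2a/\varphi']$, and (10) completes the proof. ∎

We pass to higher dimensions by integrating one coordinate at a time, as in Brascamp and Lieb (1976). Ledoux (2001) discusses related spectral gap criteria, due to Helffer, that use only a lower bound on the off-diagonal part of the Hessian.

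*Proof of Theorem 2.* Let $Q\succ\bar\alpha I$ have unit diagonal, and put $B=Q-\bar\alpha I$. Define

$$W_0(x,y)=\tfrac12x^\top Qx-y^\top x+\tfrac12y^\top B^{-1}y=\tfrac{\bar\alpha}2|x|^2+\tfrac12(x-B^{-1}y)^\top B(x-B^{-1}y),$$

$$W_j(x_{j+1},\ldots,x_m,y)=-\log\int_0^\infty x_j^{\alpha-1}e^{-W_{j-1}}\,dx_j,\qquad j=1,\ldots,m.$$

These functions are smooth because the integrands have Gaussian tails. We prove by induction that

(a) $W_j-\frac{\bar\alpha}2\sum_{k>j}x_k^2$ is convex;

(b) $\partial^2W_j/\partial x_k^2\le1$ for $k>j$.

Both statements hold for $j=0$. Suppose they hold for $W=W_{j-1}$. Write $t=x_j$, and let $\xi=(\xi_x,\xi_y)$ be a direction in the remaining variables. With subscripts denoting derivatives,

$$(W_j)_{\xi\xi}=\mathbb E[W_{\xi\xi}]-\mathrm{Var}(W_\xi),\tag{11}$$

where $t$ has density proportional to $t^{\alpha-1}e^{-W}$. This gives (b).

By the induction hypothesis, $\bar\alpha\le W_{tt}\le1$, so $W_{tt}-\bar\alpha\le\alpha W_{tt}$. The convexity in (a) then gives

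$$W_{t\xi}^2\le(W_{tt}-\bar\alpha)\big(W_{\xi\xi}-\bar\alpha|\xi_x|^2\big)\le\alpha W_{tt}\big(W_{\xi\xi}-\bar\alpha|\xi_x|^2\big).$$

Lemma 3, applied to $q=W_\xi$, yields $\mathrm{Var}(W_\xi)\le\mathbb E[W_{\xi\xi}]-\bar\alpha|\xi_x|^2$. Substituting in (11) proves (a).

For $j=m$, statement (a) says that $\frac12y^\top B^{-1}y-\log Z(Q,y)$ is convex. The Hessian of $\log Z(Q,\cdot)$ is the covariance matrix, so (4) holds with $c=\bar\alpha$. It follows for larger $c$ because $(Q-\bar\alpha I)^{-1}\preceq(Q-cI)^{-1}$ when $Q\succ cI$. Thus $\lambda_c\le1-\alpha$, and the case $m=1$ gives $\chi\le1/\alpha$.

For the lower bound, the case $m=1$ of (4) requires $\chi\le1/(1-c)$. Hence no $c<1-1/\chi$ is admissible. As $h\to\infty$, we have $Z(1,h)\sim\sqrt{2\pi}\,h^{\alpha-1}e^{h^2/2}$. So $\log Z(1,h)-h^2/2$ tends to $-\infty$ sublinearly and cannot be concave. This proves $\chi>1$.

Finally, fix $h_1>0$. As $\alpha\to0$, the normalizing constant $Z(1,h_1)$ diverges while the unnormalized first moment stays bounded. So $\bar x(h_1)<h_1/2$ for small $\alpha$. For fixed $\alpha$, equation (9) and $0\le\mathrm{Var}(\nu_{1,h})\le1/\alpha$ give

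$$|h-\bar x(h)|\le\frac1{\alpha\bar x(0)},\qquad h\ge0.\tag{12}$$

Hence $\bar x(h)=h/2$ for some $h>h_1$, and (9) gives $\chi\ge h_1^2/4$. Thus $\chi\to\infty$ and $\lambda_c\to1$ as $\alpha\to0$. ∎

### A.4 Sampling and Annealing

We use the proximal sampler of Lee et al. (2021), and we bound its spectral gap by the localization argument of Chen and Eldan (2022).

*Proof of Lemma 2.* Fix $s\in[0,1]$, let $X\sim\nu=\nu_{Q_s,h}$, and let $Y_t=tX+B_t$ for an independent standard Brownian motion $B$. Given $Y_t$, the distribution of $X$ is $\nu_{Q_s+tI,h+Y_t}$. Since $Q_s+tI=(1+t)Q_{s/(1+t)}$, its covariance is at most $MI/(1+t)$.

For a fixed $\tau>0$, consider the Markov chain that draws $Y_\tau$ given $X$ and then redraws $X$ given $Y_\tau$. It is reversible for $\nu$ and has nonnegative spectrum.

*Spectral gap.* For bounded $q$, let $e(t)=\mathbb E[\mathrm{Var}(q(X)|Y_t)]$. The Dirichlet form of the chain at $q$ is $e(\tau)$. By the filtering equation, the martingale $\mathbb E[q(X)|Y_t]$ has quadratic variation $\int|\mathrm{Cov}(q(X),X|Y_t)|^2dt$. The Cauchy–Schwarz inequality therefore gives

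$$e'(t)=-\mathbb E\big|\mathrm{Cov}(q(X),X|Y_t)\big|^2\ge-\frac M{1+t}\,e(t).$$

Hence the spectral gap is at least $(1+\tau)^{-M}$.

*One step.* There is a constant $C_\alpha$ such that $\mathbb E(x-z_+)^2\le C_\alpha$ for $x\sim\nu_{1,z}$ and all real $z$. For $z\le0$ this follows from (9). For $z>0$ it follows from (12) and $\chi\le1/\alpha$.

To sample $\nu_{Q_s+\tau I,h'}$, let $x^0$ minimize $\frac12x^\top(Q_s+\tau I)x-h'^\top x$ over $\mathbb R_+^m$. Propose $x$ from the product distribution $\nu_{\tau I,h'-Q_sx^0}$, and accept it with probability

$$\exp\Big(-\tfrac12(x-x^0)^\top Q_s(x-x^0)\Big).$$

An accepted draw has exactly the required distribution. The KKT conditions give $x^0=(h'-Q_sx^0)_+/\tau$, so the proposal satisfies $\mathbb E|x-x^0|^2\le C_\alpha m/\tau$. With $\tau=C_\alpha m^2$, the acceptance probability is at least $1/2$.

*Initialization.* Start the chain from the product distribution $\nu_{mI,h}$. Its density relative to $\nu$ is at most $Z(Q_s,h)/Z(mI,h)$. By Jensen's inequality, this ratio is at most $\exp(\frac m2\mathbb E_\nu|x|^2)$, whose logarithm is polynomially bounded by (8). So polynomially many steps bring the chain within any inverse polynomial total variation distance of $\nu$.

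*Normalizing constant.* Let $\psi(s)=\log Z(Q_s,h)$. The value $\psi(0)$ is computed from one-dimensional integrals. For $0\le s\le1+\lambda/2$ we have $Q_s\succeq\lambda I/2$, and

$$\psi''(s)=\mathrm{Var}\big(\tfrac12x^\top(Q-I)x\big)\le m^2\,\mathbb E|x|^4.$$

By (8), we can choose a polynomially bounded integer $R\ge2/\lambda$ with $\psi''\le R^2$ on this interval.

For $s=0,1/R,\ldots,1-1/R$, the weight $\exp(-x^\top(Q-I)x/(2R))$ has mean $e^{\psi(s+1/R)-\psi(s)}$ under $\nu_{Q_s,h}$. Its second moment divided by its squared mean is

$$\exp\big(\psi(s+2/R)-2\psi(s+1/R)+\psi(s)\big)\le e.$$

Estimate each of the $R$ means from $N'$ independent draws, and multiply the estimates by $e^{\psi(0)}$. With exact draws, the product is unbiased for $Z(Q,h)$ and has relative variance at most $(1+2/N')^R-1$. By Chebyshev's inequality, some $N'=O(R/\varepsilon^2)$ gives relative error at most $\varepsilon$ with probability $19/20$. Using draws within total variation distance $1/(20RN')$ adds at most $1/20$ to the failure probability. ∎

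### A.5 The Approximation Scheme

*Proof of Theorem 1(i).* Choose $c\in(\lambda_c,\lambda)$, which is admissible by definition. Use (3) to rescale $(n\Sigma,h_w)$ to a pair $(Q,h)$ in which $Q$ has unit diagonal. Then $\lambda I\preceq Q\preceq|U|I$ and $|h|\le\sqrt n\,\mathrm{poly}(\Xi)$. Every $Q_s$, $s\in[0,1]$, has unit diagonal and satisfies $Q_s\succeq\lambda I$. Hence Lemma 2 applies with $M=1/(\lambda-c)$, and it supplies $\hat Z$ and the draws of $x_U$.

By Lemma 1, the summands in (6) lie in $[0,2]$ and have mean at least $1/4$, and the relative bias from truncation is at most $4e^{-n^{1/10}/8}$. So $N=O(\varepsilon^{-2})$ draws suffice whenever $\varepsilon\ge40e^{-n^{1/10}/8}$.

For smaller $\varepsilon$, we have $(n+1)^K\le40/\varepsilon$. In that case we expand the polynomial $e^{nH(\theta)}$, which has at most $(n+1)^K$ monomials, and integrate it exactly. ∎

### A.6 Hardness of the Boundary Integral

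We use the following consequence of Berman and Karpinski (1999). There is a constant $\zeta_0>0$ such that it is NP-hard to approximate the size of the maximum cut of a 3-regular graph on $L$ vertices within additive error $\zeta_0L$.

Encoding cuts by coexisting phases follows Sly (2010) and Galanis et al. (2024). Here the phases are built from an arbitrary counterexample to (4).

**Lemma 4** Let $0<\lambda<\lambda_c$. There are constants $\lambda'>\lambda$ and $\gamma'>0$ such that it is NP-hard to approximate $\log Z(Q,h)$ within additive error $\gamma'm$, for rational inputs with $Q\succeq\lambda'I$, all $Q_{kk}\le1$, and $|h|=O(\sqrt m)$.

*Proof. Two phases.* Choose $c>\lambda$ that is not admissible, and a $d\times d$ matrix $Q_0$ for which (4) fails at some $h$. By continuity, we may take $c$ and $Q_0$ rational. Put $B=Q_0-cI$ and

$$G_0(y)=\log Z(Q_0,y)-\tfrac12y^\top B^{-1}y.$$

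The failure of (4) means that $G_0$ is not concave. Completing the square gives $\log Z(Q_0,y)\le\frac12y^\top Q_0^{-1}y+C$, because $\int_0^\infty x^{\alpha-1}e^{-c(x-z)^2/2}dx$ is bounded in $z$. Since $B^{-1}\succ Q_0^{-1}$, there is $c_0>0$ with

$$G_0(y)\le C-c_0|y|^2.\tag{13}$$

Take a point at which the concave envelope of $G_0$ exceeds $G_0$. By (13) and Carathéodory's theorem, the envelope there is a convex combination of values of $G_0$ at two or more distinct points. A supporting hyperplane of the envelope at the chosen point touches $G_0$ at each of them. Thus, for some vector $\ell$, the function $G(y)=G_0(y)+\ell^\top y$ attains its maximum $G^*$ on a compact set $\mathcal M$ with at least two points. Choose an affine function $\sigma(y)=z^\top y+z_0$ whose minimum and maximum on $\mathcal M$ are $-1$ and $1$, attained at $y^-$ and $y^+$.

*The instance.* Let a 3-regular graph have vertices $1,\ldots,L$, edge set $E$, and adjacency matrix $\mathsf A$. For $\eta>0$ and $y=(y_1,\ldots,y_L)\in\mathbb R^{Ld}$, define

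$$\Phi(y)=\sum_iG(y_i)-\eta\sum_{\{i,j\}\in E}\sigma(y_i)\sigma(y_j).$$

Up to an explicit constant, this equals $\sum_i\log Z(Q_0,y_i)-\frac12y^\top Sy+q^\top y$, where

$$S=I\otimes B^{-1}+\eta\,\mathsf A\otimes zz^\top,\qquad q_i=\ell-3\eta z_0z.$$

Put $\lambda'=(c+\lambda)/2$. Since $\|\mathsf A\|\le3$, for all sufficiently small $\eta$, independently of the graph,

$$0\prec S^{-1}\preceq I\otimes(Q_0-\lambda'I).\tag{14}$$

For an integer $r\ge1$, consider $\mathcal I=\int e^{r\Phi(y)}dy$. Write $Z(Q_0,y_i)^r$ as an integral over $x_{i1},\ldots,x_{ir}\in\mathbb R_+^d$, and let $X_i=\sum_ax_{ia}$. The integral over $y$ is now Gaussian. Evaluating it shows that $\mathcal I$ is an explicit factor times $Z(Q,h)$, in dimension $m=rdL$, where

$$x^\top Qx=\sum_{i,a}x_{ia}^\top Q_0x_{ia}-\frac1rX^\top S^{-1}X,\qquad h_{ia}=(S^{-1}q)_i.$$

By (14) and the Cauchy–Schwarz inequality, the subtracted term lies between $0$ and $\sum_{i,a}x_{ia}^\top(Q_0-\lambda'I)x_{ia}$. Hence

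$$\lambda'I\preceq Q\preceq I\otimes Q_0.\tag{15}$$

So $Q_{kk}\le1$, and also $|h|=O(\sqrt m)$.

*The value of the integral.* Let $\Omega$ be the maximum of $-\sum_Es_is_j$ over $s\in[-1,1]^L$. The objective is affine in each coordinate, so $\Omega=2\,\mathrm{maxcut}-|E|$. Fix $\zeta=\zeta_0/2$.

Let $\Delta(y_i)$ be the distance from $y_i$ to $\mathcal M$. Replacing each $y_i$ in the edge terms by a nearest point of $\mathcal M$ gives

$$\Phi(y)\le\eta\Omega+\sum_iG_\eta(y_i),\qquad G_\eta=G+C'\eta(\Delta+\Delta^2),$$

where $C'$ depends only on $|z|$. By (13), the maximizers of $G_\eta$ stay bounded and approach $\mathcal M$ as $\eta\to0$. Therefore $\max G_\eta=G^*+o(\eta)$. Fix a rational $\eta$ so small that (14) holds, $G_\eta$ decays quadratically, and $\max G_\eta\le G^*+\zeta\eta/4$. Since $r^{-1}\log\int e^{rG_\eta}\to\max G_\eta$, all sufficiently large $r$ satisfy

$$r^{-1}\log\mathcal I\le\eta\Omega+L(G^*+\zeta\eta/2).$$

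For a lower bound, take a maximum cut and restrict each $y_i$ to a small ball around $y^+$ or $y^-$, according to its side. For a small radius independent of the graph, $\Phi\ge\eta\Omega+L(G^*-\zeta\eta/4)$ on this product of balls. The volume contributes $O(L/r)$ to $r^{-1}\log\mathcal I$. So a large constant $r$ gives

$$\big|r^{-1}\log\mathcal I-LG^*-\eta\Omega\big|\le\zeta\eta L/2.\tag{16}$$

Finally, replace $\ell$, $z$, $z_0$, and $G^*$ by nearby rationals. This changes $\Phi$ by at most $\delta\sum_i(1+|y_i|^2)$, with $\delta$ as small as we wish. By dominated convergence in the $d$-dimensional integrals above, (16) persists with right side $\zeta\eta L$.

An estimate of $\log Z(Q,h)$ within $\gamma'm$, for $\gamma'=\zeta\eta/d$, now determines $\Omega$ within $2\zeta L$. It therefore determines the maximum cut within $\zeta L<\zeta_0L$. ∎

### A.7 Embedding in a Topic Model

*Proof of Theorem 1(ii).* Take $(Q,h)$ from Lemma 4, with $m$ large. By rounding a Cholesky factor, find rational vectors $a_1,\ldots,a_m$ such that $\hat Q=\sum_ja_ja_j^\top$ is within a small inverse polynomial of $Q$. Since $Q_{kk}\le1$, we have $|a_{jk}|\le2$.

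Use $V=2m$ words $(j,\pm)$ and $K=m+1$ topics,

$$\phi_0(j,\pm)=\frac1{2m},\qquad\phi_k(j,\pm)=\frac{1\pm a_{jk}/4}{2m},\quad k=1,\ldots,m.$$

Let $n$ be $2m$ times a large fixed power of $m$, and put $\tau=\sqrt{n/(16m)}$. Write $O^*(\cdot)$ for bounds that hide a power of $m$ not depending on the choice of $n$. Because the $a_j$ form a basis and $\hat Q\succeq\lambda I$, there are integers $s_j=O^*(\sqrt n)$ such that

$$\hat h=\frac1{2\tau}\sum_js_ja_j=h+O^*(n^{-1/2}).$$

Let the document contain $n/(2m)\pm s_j$ copies of word $(j,\pm)$.

Parameterize the simplex by $x=(\theta_1,\ldots,\theta_m)$, and let $\tilde H(x)=H(1-\mathbf 1^\top x,x)$. Word $(j,\pm)$ has probability $(1\pm a_j^\top x/4)/(2m)$. Therefore

$$n\nabla\tilde H(0)=\tau\hat h,\qquad-n\nabla^2\tilde H(0)=\tau^2\hat Q,$$

and $-\nabla^2\tilde H\succeq\hat Q/(36m)$ throughout the simplex. By strong concavity, $\theta^*$ is within $O^*(n^{-1/2})$ of the vertex corresponding to topic $0$. Hence $\mu_0=0$, and $\mu_k=-\partial_k\tilde H(\theta_1^*,\ldots,\theta_m^*)=O^*(n^{-1/2})$ for $k\ge1$. It follows that $P=\{0\}$ and $U=\{1,\ldots,m\}$. Moreover,

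$$J=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top+\hat Q/(16m)\end{pmatrix}+O^*(n^{-1/2}).$$

Thus $\Xi=O^*(1)$, and (C1) holds once the exponent in $n$ is large enough. Taking the Schur complement, and expanding $\nabla\tilde H$ around $0$, gives

$$\tau^{-2}n\Sigma=\hat Q+O^*(n^{-1/2}),\qquad\tau^{-1}h_w=\hat h+O^*(n^{-1/2}).\tag{17}$$

Since $Q\succeq\lambda'I$ with $\lambda'>\lambda$, and $Q_{kk}\le1$, condition (C2) holds.

By Lemma 1, $p(w|\phi)$ is within a constant factor of $C_1C_2Z(n\Sigma,h_w)$. By (3), (17), and the Lipschitz bound in Appendix A.2, $Z(n\Sigma,h_w)$ is within a constant factor of $\tau^{-m\alpha}Z(Q,h)$. The factor $C_1C_2\tau^{-m\alpha}$ can be computed within a factor of two in polynomial time. So an approximation of $p(w|\phi)$ within $e^{\gamma'K/2}$ determines $\log Z(Q,h)$ within $\gamma'm$ for large $m$. This is NP-hard by Lemma 4. ∎

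### A.8 The Condition Number Threshold

*Proof of Corollary 1.* Suppose $\kappa<\kappa'<\kappa_c$. By semidefinite programming and (3), rescale $n\Sigma$ to a matrix $Q$ with $I/\kappa'\preceq Q\preceq I$. Each $Q_s$, $s\in[0,1]$, satisfies the same bounds.

Following Bauerschmidt and Bodineau (2019), put $T=(I-Q_s)^{1/2}$ and write $\nu_{Q_s,h}$ as the $x$-marginal of the density proportional to

$$\prod_kx_k^{\alpha-1}\exp\Big(-\tfrac12|x|^2+(h+Tz)^\top x-\tfrac12|z|^2\Big).$$

Given $z$, the coordinates of $x$ are independent with variances at most $\chi$. The negative logarithm of the marginal density of $z$ therefore has Hessian at least $\delta I$, where $\delta=1-\chi(1-1/\kappa')>0$. By the Brascamp–Lieb inequality, every 1-Lipschitz function of $z$ has variance at most $1/\delta$.

The map $z\mapsto\mathbb E[x|z]$ is $\chi$-Lipschitz. The law of total variance then gives $\mathrm{Cov}(\nu_{Q_s,h})\preceq(\chi+\chi^2/\delta)I$ for all $h$. Lemma 2 applies, and the argument of Appendix A.5 gives an FPRAS.

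Now suppose $\kappa>\kappa_c$, and set $\lambda=1/\kappa<1-1/\chi$. In Lemma 4 we may then choose $c\in(\lambda,1-1/\chi)$, $d=1$, and $Q_0=1$. The bounds (15) become $\lambda'I\preceq Q\preceq I$ with $\lambda'>1/\kappa$. By (17), the documents constructed in Appendix A.7 satisfy $\kappa(w)\le\kappa$. ∎
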